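# A first-order interior-point relaxation method with strong stationary limits for tame MPECs under MPEC-LICQ

Claude

*Autonomous unpublished manuscript*

**Abstract.** Relaxation methods for the mathematical program with equilibrium constraints (MPEC) may converge to weak stationary points that admit descent directions, even under the linear independence constraint qualification for MPEC (MPEC-LICQ). It is shown that, for tame data (for example, real analytic or smooth semialgebraic functions), a suitable warm start prevents this. When the relaxation parameter $\theta$ is reduced, only the smaller member of each complementary pair is shrunk, and the equality constraints are then corrected. In the resulting interior-point method, each subproblem is solved by descent to first-order accuracy $O(\theta)$. If the iterates are bounded, there are three possible outcomes: all limit points are infeasible and B-stationary for a measure of constraint violation; some feasible limit point violates MPEC-LICQ; or the multipliers are bounded and all limit points are strong stationary. If earlier iterates are also used for warm starts, every feasible limit point that satisfies MPEC-LICQ is strong stationary. No second-order condition, strict complementarity or randomization is needed. Examples show that the result fails for general $C^\infty$ data, and when the tolerance or the barrier parameter is a power of $\theta$ with exponent less than one.

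**Key words.** Global convergence, interior-point methods, equilibrium constraints, Scholtes relaxation, strong stationarity, o-minimal structures

## 1. Introduction

Let $f$, $c$, $F$ be $C^2$ maps and $g$ a $C^3$ map on $\Re^{n+m}$, with values in $\Re$, $\Re^p$, $\Re^m$ and $\Re^\ell$, respectively. The mathematical program with equilibrium constraints (MPEC) minimizes $f(x,y)$ subject to $c(x,y)\le0$, where $y$ must solve the variational inequality defined by $F(x,\cdot)$ on the set $\{y: g(x,y)\le0\}$; see [20]. If each $g_i(x,\cdot)$ is convex and the active lower-level gradients are independent, the variational inequality can be replaced by its KKT system. With slack variables, the problem becomes

$$\min\ f(w)\quad\text{s.t.}\quad h(w)=0,\quad z\ge0,\quad a\ge0,\quad b\ge0,\quad a\circ b=0. \tag{1}$$

Here $w=(s,z,a,b)$, $s=(x,y)$, the vector $a$ is the lower-level multiplier, and

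$$h(w)=\big(c(s)+z,\ F(s)+\nabla_yg(s)a,\ g(s)+b\big). \tag{2}$$

We study (1) for general $C^2$ functions $f$ and $h$, so all programs with complementarity constraints are included.

The relaxation of Scholtes [27] replaces $a\circ b=0$ by $a\circ b\le\theta e$ and lets $\theta\downarrow0$. It is among the most successful approaches in computational comparisons [10, 23]. Liu and Sun [18] combined it with an interior-point method whose barrier parameter $\mu$ is tied to $\theta$ by $\theta=\tau\mu$. Related interior-point methods are given in [4, 16, 24, 25]. The analysis in [18] distinguishes four outcomes: strong, singular, infeasible and weak stationary points. Singular and infeasible outcomes cannot be excluded, since a problem need not have a strong stationary point or even a feasible point. The fourth outcome is different. Under MPEC-LICQ, a weak stationary point that is not strong has a feasible descent direction, so convergence to it is a failure of the method.

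The known ways of excluding this failure for relaxation methods rely on conditions that a first-order solver does not enforce. Limits of KKT points of the Scholtes relaxation are C-stationary [10, 27]. Under MPEC-LICQ they are M-stationary if second-order necessary conditions hold along the sequence. They are strong stationary if, in addition, upper-level strict complementarity [27] or asymptotic weak nondegeneracy [18, Proposition 4] holds. The latter condition originates in [8]. The relaxations in [11, 12] give M-stationarity, but lose it under inexact solution [13]. The recent schemes in [15, 28] also give M-stationarity under suitable assumptions, and [15] obtains strong stationarity under an additional nondegeneracy condition. For penalty methods, second-order points are used in [1].

B-stationarity can be reached by active-set methods, which pivot between branches or solve linear programs with complementarity constraints [9, 14, 22]. These methods do not need tame data, and [22] works under a weaker constraint qualification than ours. The inability of relaxation methods to guarantee strong stationarity, even under MPEC-LICQ, is a stated motivation for them [22, Remark 2.1].

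In this paper we show that, for tame data, the relaxation itself gives strong stationarity when it is properly warm started. For bounded iterates and $\theta_{j+1}\le\kappa\theta_j$ with $\kappa<1$, we prove the following.

1. A scalar inequality between consecutive objective values holds if and only if these values converge and the multipliers of the relaxed constraints are bounded (Theorem 1). No constraint qualification is needed.
2. Near a point satisfying MPEC-LICQ, any descent from a *one-sided* warm start satisfies this inequality (Lemma 1 and Corollary 1).
3. An interior-point method with this warm start has only strong stationary limit points, unless it has a singular or an infeasible one. Infeasible limit points are B-stationary for the constraint violation (Theorem 2). With stored iterates, every individual limit point is strong, singular or infeasible stationary (Theorem 3).

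The idea is as follows. Along a curve of KKT points of the relaxed problems, $df/d\theta$ is minus the sum of the multipliers of $a\circ b\le\theta e$. If this sum is unbounded, tameness makes the value behave like $\bar f-K\theta^\nu$ with $K>0$ and $0<\nu<1$. This is a strictly convex function of $\theta$. Shrinking only the smaller member of each pair follows its *tangent line* up to an error $O(\theta)$. The tangent lies below the curve, so a descent method cannot return to the curve. Only finitely many triples $(\bar f,K,\nu)$ occur, and hence the multipliers can be large only finitely often.

Several ingredients are known. The sensitivity formula is classical and is used for complementarity constraints in [28]. Guessing a branch from a relaxed solution is the basis of hybrid methods such as [17]. Our scaling is that of Dikin [5], and our merit function is of penalty-barrier type [7]. Restarting from a stored point of lower merit appears in [19]. Proposition 2 is in the spirit of Yomdin's theory of near-critical values [29]. Tame geometry has been applied to perturbed constraints and to central paths in [2, 3]. The tangent-line argument and its consequences appear to be new.

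Section 2 gives the stationarity concepts and the assumption on the data. Section 3 studies the multipliers of the relaxed problems. Section 4 describes the warm start and the barrier subproblem. Section 5 contains the algorithm and its global convergence. Section 6 gives examples that delimit the results.

We write $e$ for the vector of ones, $\circ$ for the componentwise product and $\|\cdot\|$ for the Euclidean norm. The columns of $\nabla h$ are the gradients of the components of $h$. The letter $C$ denotes constants that may change from line to line. For $\theta\ge0$ let

$$W_\theta=\{w:\ z\ge0,\ a\ge0,\ b\ge0,\ a\circ b\le\theta e\}.$$

For $\theta>0$, let $W_\theta^\circ$ be the subset on which all these inequalities are strict.

## 2. Stationary points and tame data

In each pair $(a_i,b_i)$ we call the larger member **long** and the other **short**. In a tie, $a_i$ is long. If $w\in W_\theta$, every short member is at most $\sqrt\theta$. Let $D(w)$ be the diagonal matrix whose entries are

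- $1$ for the components of $s$;
- the value of the component, for each $z_i$ and each long member;
- $0$ for each short member.

The map $D$ is continuous at every point of $W_0$, since ties there occur only at $a_i=b_i=0$.

**Definition 1.** Let $w$ be feasible for (1).

(1) The point $w$ is a **weak stationary point** if, for some $v$, the vector $Y=\nabla f(w)+\nabla h(w)v$ satisfies $D(w)Y=0$ and $Y_z\ge0$.

(2) It is a **strong stationary point** if, moreover, $Y_{a_i}\ge0$ and $Y_{b_i}\ge0$ whenever $a_i=b_i=0$.

(3) **MPEC-LICQ** holds at $w$ if $D(w)\nabla h(w)$ has full column rank.

These are the usual notions [26]. For $h$ as in (2) they agree with Definitions 2 and 3 of [18]. A strong stationary point is **B-stationary**, which means that $\nabla f(w)^\top d\ge0$ for all $d$ tangent to the feasible set. Under MPEC-LICQ the converse also holds [20, 26]. C- and M-stationarity lie between weak and strong stationarity, and both allow descent directions.

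We also use the least-violation problem

$$\min\ P(w):=\tfrac12\|h(w)\|^2\quad\text{s.t.}\quad w\in W_0. \tag{3}$$

It has the form (1) without equality constraints. Hence it satisfies MPEC-LICQ everywhere, and its strong stationary points are exactly its B-stationary points.

**Definition 2.** A feasible point of (1) is a **singular stationary point** if MPEC-LICQ fails there. A point $w\in W_0$ with $h(w)\ne0$ is an **infeasible stationary point** if it is a strong stationary point of (3).

The first notion is that of [18]. The second differs from its counterpart in [18], where complementarity is penalized and not kept as a constraint.

The following assumption is in force in Sections 3–5.

**Assumption 1.** The functions $f$ and $h$ are $C^2$ and **tame**: their restrictions to bounded open balls are definable in one polynomially bounded o-minimal structure on the real field.

This holds for real analytic functions, for $C^2$ semialgebraic functions, and for their sums, products and compositions. We use the following facts [6, 21].

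**(T1)** Sets and functions obtained from definable ones by first-order formulas are definable. This includes projections, suprema and derivatives. A definable family of nonempty sets has a definable selection.

**(T2)** A definable function of $\theta>0$ is $C^1$ and monotone for small $\theta$.

**(T3)** Let $A\subset\Re^2$ be bounded and definable, with first coordinate $\theta$, and let finitely many definable functions on $A$ be given. For some $\bar\theta>0$, the part of $A$ over $(0,\bar\theta)$ is a finite union of graphs of definable $C^1$ functions on $(0,\bar\theta)$ and of open bands between such graphs. On each band the given functions are $C^1$, and they and their partial derivatives have constant sign (positive, negative or zero).

**(T4)** A definable function $\chi$ of $\theta>0$ either vanishes for all small $\theta$, or satisfies $\chi(\theta)/\theta^\nu\to K$ as $\theta\downarrow0$ for some real $\nu$ and $K\ne0$.

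In the second case of (T4), the function $\theta\chi'/\chi$ has a limit by (T2). L'Hôpital's rule applied to $\ln|\chi|/\ln\theta$ identifies this limit. Thus

$$\theta\chi'(\theta)/\chi(\theta)\to\nu,\qquad \big|\ln|\chi(\theta)|\big|=O(\ln(1/\theta)). \tag{4}$$

## 3. The NLP relaxation and its multipliers

For $\theta>0$ consider

$$\text{(NLP}(\theta))\qquad \min\ f(w)\quad\text{s.t.}\quad h(w)=0,\quad w\in W_\theta.$$

Put $\sigma=\theta e-a\circ b$. Let $v$ be the multiplier of $h=0$, and let $u,\alpha,\beta,\xi\ge0$ be the multipliers of $z,a,b,\sigma\ge0$. Define

$$r=\nabla f(w)+\nabla h(w)v-(0,\ u,\ \alpha-\xi\circ b,\ \beta-\xi\circ a),\qquad \Xi=e^\top\xi. \tag{5}$$

**Definition 3.** A point $w\in W_\theta$, together with such multipliers, is a **$\gamma$-KKT point** of NLP($\theta$) if

$$\|r\|\le\gamma\theta, \tag{6}$$

$$u^\top z+\alpha^\top a+\beta^\top b+\xi^\top\sigma\le\gamma\theta, \tag{7}$$

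$$(1+\|v\|)\,\|h(w)\|\le\gamma\theta. \tag{8}$$

Exact KKT points are included. The tolerances have the same order as those in the stopping test (118) of [18].

The first result reduces strong stationarity to boundedness of $\Xi$. Its second part is the standard limiting argument, as in [18, Proposition 3].

**Proposition 1.** *Let $w^*$ be feasible for (1) and satisfy MPEC-LICQ, and let $\gamma>0$.*

*(1) There is a constant $C$ such that, for all small $\theta$ and all $w\in W_\theta$ near $w^*$, conditions (6) and (7) imply $\|v\|\le C$ and $\Xi\le C/\sqrt\theta$.*

*(2) If such points converge to $w^*$ with $\theta\to0$ and $\Xi$ bounded, then all their multipliers are bounded and $w^*$ is a strong stationary point.*

*Proof.* (1) Let $Y=(0,u,\alpha-\xi\circ b,\beta-\xi\circ a)$. By (6), $\|Y\|\le C(1+\|v\|)$. Consider a pair in which $b_i$ is short; the other case is symmetric. By (7),

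$$0\le\xi_ia_ib_i=\beta_ib_i-b_iY_{b_i}\le C\sqrt\theta\,(1+\|v\|). \tag{9}$$

The possibly nonzero entries of $D(w)Y$ are the numbers $u_iz_i$ and, for such a pair, $\alpha_ia_i-\xi_ia_ib_i$. Therefore

$$\|D(w)\nabla h(w)v\|\le C+C\sqrt\theta\,\|v\|.$$

The least singular value of $D(w)\nabla h(w)$ is bounded away from zero near $w^*$, so $v$ is bounded for small $\theta$. Now (7) and (9) give $\theta\xi_i=\xi_ia_ib_i+\xi_i\sigma_i\le C\sqrt\theta$.

(2) Since $v$ and $\xi$ are bounded, so are $u,\alpha,\beta$ by (6). Along a subsequence we obtain

$$\nabla f(w^*)+\nabla h(w^*)v^*=(0,\ u^*,\ \alpha^*-\xi^*\circ b^*,\ \beta^*-\xi^*\circ a^*),$$

with $u^*\circ z^*=0$ and $\alpha^*\circ a^*=\beta^*\circ b^*=0$. If $a_i^*>0$, then $\alpha_i^*=b_i^*=0$, so the $a_i$-entry vanishes. The same holds with $a$ and $b$ exchanged. If $a_i^*=b_i^*=0$, the two entries are $\alpha_i^*\ge0$ and $\beta_i^*\ge0$. ∎

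We next show that approximate KKT points have only finitely many asymptotic types. No constraint qualification is used.

**Proposition 2.** *Fix $\gamma,R>0$. There are finite sets $\mathcal V\subset\Re$ and $\mathcal T\subset\Re\times(0,\infty)\times(0,1)$, constants $C,\bar\theta>0$, and a function $\delta$ with $\delta(\theta)\to0$ as $\theta\downarrow0$, with the following property. Every $\gamma$-KKT point of NLP($\theta$) with $\|w\|\le R$ and $\theta<\bar\theta$ satisfies either*

$$\Xi\le C\quad\text{and}\quad|f(w)-\bar f|\le C\theta\qquad\text{for some }\bar f\in\mathcal V, \tag{10}$$

*or*

$$|\bar f-f(w)-K\theta^\nu|+|\theta\Xi-\nu K\theta^\nu|\le\delta(\theta)\theta^\nu\qquad\text{for some }(\bar f,K,\nu)\in\mathcal T. \tag{11}$$

*Proof.* Let $\Omega$ be the set of all tuples $\omega=(\theta,w,v,u,\alpha,\beta,\xi)$ that satisfy Definition 3 with $0<\theta<1$ and $\|w\|\le R$. It is definable. On $\Omega$ define the vectors

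$$\chi=(w,\ h(w),\ z,\ a,\ b,\ \sigma),\qquad \pi=(r,\ -v,\ u,\ \alpha,\ \beta,\ \xi).$$

By (6)–(8), $|\pi_i\chi_i|\le\Gamma\theta$ for all $i$, where $\Gamma=\gamma\max\{1,R\}$.

Along any $C^1$ curve in $\Omega$ we have $d\sigma=e\,d\theta-b\circ da-a\circ db$. Multiplying (5) by $dw$ therefore gives

$$df+\Xi\,d\theta=\pi^\top d\chi.$$

If each $\chi_i$ has constant sign along the curve, it follows that

$$|df+\Xi\,d\theta|\le\Gamma\theta\sum_{i:\,\chi_i\ne0}\big|d\ln|\chi_i|\big|. \tag{12}$$

We apply (12) first with $\theta$ fixed and then with $\theta$ as the parameter.

*The values of $f$.* Let $A=\{(\theta,f(w)):\omega\in\Omega\}$. Choose a definable map $(\theta,t)\mapsto\omega(\theta,t)\in\Omega$ on $A$ whose value has parameter $\theta$ and objective value $t$. Apply (T3) to the components of this map and to the corresponding functions $\chi_i(\theta,t)$.

Consider a band $V(\theta)<t<V(\theta)+3L(\theta)$. Each $\chi_i$ has constant sign on it and is monotone in $t$. Integrating (12) over the middle third of a vertical segment yields

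$$L(\theta)\le\Gamma\theta\sum_{i:\,\chi_i\ne0}\left|\ln\frac{\chi_i(\theta,V(\theta)+2L(\theta))}{\chi_i(\theta,V(\theta)+L(\theta))}\right|.$$

The quotients are positive definable functions of $\theta$. Hence (4) gives $L(\theta)=O(\theta\ln(1/\theta))$. The exponent of $L$ in (T4) is therefore at least one, so $L(\theta)=O(\theta)$.

Let $V_1,\dots,V_k$ be the graphs in the decomposition, together with one curve $V+L$ from each band. These are bounded definable functions whose graphs lie in $A$. For some $C_0$, every $\omega\in\Omega$ with small $\theta$ satisfies

$$|f(w)-V_i(\theta)|\le C_0\theta \tag{13}$$

for at least one $i$.

*The values of $\Xi$.* Fix $i$. Let $S(\theta)\in[0,\infty]$ be the supremum of $|\Xi+V_i'(\theta)|$ over the nonempty set of tuples with parameter $\theta$ that satisfy (13). We claim that $S$ is bounded for small $\theta$.

Otherwise $S(\theta)\to\infty$ by (T2). By (T1) there is then a definable curve $\theta\mapsto\omega(\theta)$ satisfying (13), on which

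$$|\Xi+V_i'|\ge\min\{S(\theta)/2,\ 1/\theta\}\to\infty.$$

On this curve, (4) and (12) give $df/d\theta+\Xi=O(1)$. The definable function $f-V_i$ is $O(\theta)$, so its derivative is $O(1)$ by (4). Subtracting, we find $\Xi+V_i'=O(1)$. This contradiction proves the claim.

*Conclusion.* Let $\bar f=\lim_{\theta\downarrow0}V_i(\theta)$. If $V_i-\bar f=O(\theta)$, then $V_i'$ is bounded by (4), and (10) follows from (13) and the claim. Otherwise (T4) and (4) give

$$\bar f-V_i(\theta)=K\theta^\nu+o(\theta^\nu),\qquad-\theta V_i'(\theta)=\nu K\theta^\nu+o(\theta^\nu),$$

with $0<\nu<1$ and $K\ne0$. Since $\Xi\ge0$, the claim forces $K>0$. Then (11) follows from (13) and the claim. There are finitely many $i$, so $C$, $\bar\theta$ and $\delta$ can be chosen independently of $i$. ∎

We can now characterize boundedness of the multipliers by an inequality between consecutive iterates.

**Theorem 1.** *Suppose that Assumption 1 holds. Let $0<\theta_{j+1}\le\kappa\theta_j$ with $\kappa\in(0,1)$, and let $\{w^j\}$ be a bounded sequence of $\gamma$-KKT points of NLP($\theta_j$). The following statements are equivalent.*

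*(A) There are numbers $\varepsilon_j$, with $\varepsilon_j=o(\theta_j^\nu)$ for every $\nu<1$, such that for all large $j$*

$$f(w^{j+1})\le f(w^j)+\Xi_j(\theta_j-\theta_{j+1})+\varepsilon_j. \tag{14}$$

*(B) The sequence $\{\Xi_j\}$ is bounded and $\{f(w^j)\}$ converges.*

*In this case the limit $f^*$ satisfies $f(w^j)-f^*=O(\theta_j)$.*

*Proof.* To each large $j$ assign one instance of (10) or (11) that holds at $w^j$, and denote its value $\bar f$ by $\bar f_j$. In both cases $f(w^j)-\bar f_j\to0$ and $\theta_j\Xi_j\to0$.

Suppose that (A) holds. Then $\limsup_j(\bar f_{j+1}-\bar f_j)\le0$. The $\bar f_j$ lie in a finite set, so they are eventually nonincreasing, and thus eventually equal to a constant $f^*$. Put

$$\Delta_j=f^*-f(w^j),\qquad\kappa_j=\theta_{j+1}/\theta_j.$$

For $0<\nu<1$, the function $t\mapsto1-\nu+\nu t-t^\nu$ is strictly decreasing on $[0,1]$ and vanishes at $1$. Hence there is $c_0>0$ such that

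$$1-\nu+\nu t\ge t^\nu+2c_0\qquad(0\le t\le\kappa) \tag{15}$$

for all exponents $\nu$ that occur in $\mathcal T$.

Assume that a large index $j$ is assigned (11) with the triple $(f^*,K,\nu)$. By (11), (14) and (15),

$$\Delta_{j+1}\ge K\theta_j^\nu\big(1-\nu(1-\kappa_j)-o(1)\big)\ge K\theta_j^\nu(\kappa_j^\nu+c_0)\ge(1+c_0)K\theta_{j+1}^\nu. \tag{16}$$

For large $j$, (16) is incompatible with (10) at $j+1$. It is also incompatible with a triple $(f^*,K',\nu')$ at $j+1$ such that $\nu'>\nu$, or such that $\nu'=\nu$ and $K'\le K$. Since $\mathcal T$ is finite, one threshold for $j$ serves in all these cases.

Thus $j+1$ is also assigned (11), and $(-\nu',K')$ is lexicographically larger than $(-\nu,K)$. Repeating the argument produces an infinite strictly increasing sequence in a finite set, which is impossible. Hence (10) holds for all large $j$. This proves (B) and the rate.

Conversely, suppose that (B) holds. Boundedness of $\Xi_j$ excludes (11) for large $j$. Convergence gives $\bar f_j=f^*$ for large $j$. Thus $f(w^j)-f^*=O(\theta_j)$, and (14) holds with $\varepsilon_j=C\theta_j$. ∎

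## 4. The warm start and the relaxed barrier problem

### 4.1. The one-sided warm start

Let $w\in W_\theta$ and $0<\theta'<\theta$. Write $D=D(w)$ and

$$M=\nabla h(w)^\top D^2\nabla h(w).$$

For a vector $\eta$ with the dimension of $h$, put $d=D\nabla h(w)\eta$. If $\|d\|_\infty\le\frac12$, define $\Psi(\eta)=(s',z',a',b')$ by

$$s'=s+d_s,\qquad z_i'=z_i(1+d_{z_i}),\qquad a_i'=a_i(1+d_{a_i}),\qquad b_i'=\frac{\theta'}{\theta}\,\frac{b_i}{1+d_{a_i}}. \tag{17}$$

Formula (17) is written for a pair in which $a_i$ is long. Otherwise the roles of $a_i$ and $b_i$ are exchanged. In all cases

$$a'\circ b'/\theta'=a\circ b/\theta. \tag{18}$$

Hence $\Psi(\eta)\in W_{\theta'}$, and $\Psi(\eta)\in W^\circ_{\theta'}$ if $w\in W_\theta^\circ$. The point $\Psi(0)$ is obtained by multiplying the short members by $\theta'/\theta$. The parameter $\eta$ serves to correct the equality constraints.

**Algorithm 1.** *(Warm start from $w\in W_\theta$ for the parameter $\theta'$)*

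**Step 1** Set $\eta=0$ and $\hat w=\Psi(0)$.

**Step 2** If $\|h(\Psi(\eta))\|\le\theta'$, return $\hat w$ and $w'=\Psi(\eta)$.

**Step 3** Compute $\eta^+=\eta-M^{-1}h(\Psi(\eta))$. If $M$ is singular, or $\|D\nabla h(w)\eta^+\|_\infty>\frac12$, or $\|h(\Psi(\eta^+))\|>\frac12\|h(\Psi(\eta))\|$, return $\hat w$ only. Otherwise set $\eta=\eta^+$ and go to Step 2.

The algorithm terminates, since the residual is halved in each completed pass. It needs one matrix factorization, and it uses neither the objective nor the multipliers. If there are no equality constraints, then $w'=\hat w$.

**Lemma 1.** *Let $w^*$ be feasible for (1) and satisfy MPEC-LICQ, and let $\gamma>0$. There are a neighborhood $U$ of $w^*$ and constants $C,\bar\theta>0$ with the following property. If $w\in U$ is a $\gamma$-KKT point of NLP($\theta$) and $0<\theta'<\theta<\bar\theta$, then Algorithm 1 returns a point $w'$, and*

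$$f(w')\le f(w)+\Xi\,(\theta-\theta')+C\theta. \tag{19}$$

*If the stopping test in Step 2 is omitted, the points $\Psi(\eta)$ converge to a feasible point of NLP($\theta'$) that also satisfies (19).*

*Proof.* All estimates below are uniform in $w$ and $\theta'$. By MPEC-LICQ, $\|M^{-1}\|\le C$ near $w^*$. Short members are at most $\sqrt\theta$, so for small $\eta$

$$\|\Psi(\eta)-w\|\le C(\sqrt\theta+\|\eta\|).$$

The Jacobian of $\Psi$ equals $D^2\nabla h(w)$, except in the rows of the short members. Those rows are $O(a_ib_i)=O(\theta)$. Hence the Jacobian $J(\eta)$ of $\eta\mapsto h(\Psi(\eta))$ satisfies

$$J(\eta)=M+O(\sqrt\theta+\|\eta\|).$$

Choose $\delta_0$ and $\bar\theta$ so small that $\|I-J(\eta)M^{-1}\|\le\frac12$ and $\|d\|_\infty\le\frac12$ whenever $\|\eta\|\le\delta_0$.

While the iterates stay in this ball, the mean value formula shows that each step at least halves the residual. By (8), the initial residual is $O(\sqrt\theta)$. The total length of the steps is therefore $O(\sqrt\theta)$. By induction, for small $\bar\theta$ the iterates never leave the ball, and they converge to a zero of $h(\Psi(\cdot))$.

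Let $w'$ be the returned point or the limit, and put $\Delta w=w'-w$. We have shown that $\Delta w$ and $d$ are $O(\sqrt\theta)$. Both $h(w)$ and $h(w')$ are $O(\theta)$, so Taylor's formula gives $\nabla h(w)^\top\Delta w=O(\theta)$. By Proposition 1, $v$ is bounded.

By (17), $|\Delta z_i|\le z_i$, $|\Delta a_i|\le a_i$ and $|\Delta b_i|\le b_i$. Thus $u^\top\Delta z$, $\alpha^\top\Delta a$ and $\beta^\top\Delta b$ are $O(\theta)$ by (7). Using (5) and (6), we obtain

$$f(w')-f(w)=\nabla f(w)^\top\Delta w+O(\theta)=-\sum_i\xi_i(b_i\Delta a_i+a_i\Delta b_i)+O(\theta).$$

If $a_i$ is long, then

$$-(b_i\Delta a_i+a_i\Delta b_i)=a_ib_i\Big(1-d_{a_i}-\frac{\theta'/\theta}{1+d_{a_i}}\Big)\le\theta-\theta'+C\theta^{3/2}.$$

The same bound holds if $b_i$ is long. Since $\Xi\le C/\sqrt\theta$ by Proposition 1, (19) follows. ∎

This already gives a result for the Scholtes homotopy, whatever solver is used for the relaxed problems.

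**Corollary 1.** *In the setting of Theorem 1, suppose that MPEC-LICQ holds at every limit point of $\{w^j\}$. Suppose also that, for all large $j$, $f(w^{j+1})\le f(w')$, where $w'$ is either of the points that Lemma 1 provides for $w=w^j$ and $\theta'=\theta_{j+1}$. Then all multipliers are bounded and every limit point is a strong stationary point.*

*Proof.* The limit points are feasible by (8), and they form a compact set. Finitely many neighborhoods from Lemma 1 therefore contain all $w^j$ with large $j$. Thus (14) holds with $\varepsilon_j=C\theta_j$. Apply Theorem 1 and Proposition 1. ∎

### 4.2. The inner iteration

Fix $\tau>0$ and let $\theta=\tau\mu$, as in [18]. On $W_\theta^\circ$ define

$$B(w;\theta)=-\sum_i\ln z_i-\sum_i\ln\big(t_i(1-t_i)\big),\qquad t_i=a_ib_i/\theta.$$

Up to an additive constant, minimizing $f+\mu B$ subject to $h=0$ is the relaxed barrier problem of [18]. We treat the equality constraints through the smooth merit function

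$$\phi(w;\mu)=f(w)+\frac{1}{2\mu}\|h(w)\|^2+\mu B(w;\theta). \tag{20}$$

Its gradient is the residual $r$ in (5) for the multipliers

$$v=\frac{h(w)}{\mu},\qquad u_i=\frac\mu{z_i},\qquad\alpha_i=\frac\mu{a_i},\qquad\beta_i=\frac\mu{b_i},\qquad\xi_i=\frac\mu{\sigma_i}. \tag{21}$$

The function $B$ is bounded below on bounded sets, uniformly in $\theta$. By (17) and (18),

$$B(\Psi(\eta);\theta')\le B(w;\theta)+C. \tag{22}$$

Given $\bar w\in W_\theta^\circ$, the inner iteration must find $w\in W_\theta^\circ$ such that

$$\|\nabla\phi(w;\mu)\|\le\gamma\theta\qquad\text{and}\qquad\phi(w;\mu)\le\phi(\bar w;\mu). \tag{23}$$

Any method may be used. For example, start at $\bar w$ and use directions $-A_k^{-1}\nabla\phi$ with Armijo backtracking inside $W_\theta^\circ$. Here the $A_k$ are symmetric, with eigenvalues in a compact subinterval of $(0,\infty)$ that may depend on $\mu$.

If these inner iterates are bounded, the decrease of $\phi$ keeps $B$ bounded above. The iterates then lie in a compact subset of $W_\theta^\circ$, near which $\nabla\phi$ is Lipschitz. The steplengths are bounded away from zero, and each step lowers $\phi$ by a fixed multiple of $\|\nabla\phi\|^2$. So (23) is reached after finitely many steps. Neither feasibility of the problem nor a rank condition on $\nabla h$ is required.

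## 5. The interior-point algorithm and its global convergence

**Algorithm 2.** *(The algorithm for problem (1))*

**Step 1** Choose $\tau,\gamma,\mu_0>0$ and $\kappa\in(0,1)$. Set $\theta_0=\tau\mu_0$, choose any $\bar w^0\in W^\circ_{\theta_0}$, and let $j=0$.

**Step 2** Find $w^j$ satisfying (23) for $\mu=\mu_j$, $\theta=\theta_j$ and $\bar w=\bar w^j$.

**Step 3** Choose $\mu_{j+1}\in(0,\kappa\mu_j]$ and set $\theta_{j+1}=\tau\mu_{j+1}$. Choose an index set $I_j\subset\{0,\dots,j\}$ that contains $j$.

**Step 4** For each $i\in I_j$, apply Algorithm 1 to $w^i\in W_{\theta_i}$ with $\theta'=\theta_{j+1}$. Among all returned points, let $\bar w^{j+1}$ be one with the least value of $\phi(\cdot\,;\mu_{j+1})$. Set $j:=j+1$ and go to Step 2.

The basic version takes $I_j=\{j\}$. The barrier parameter may be reduced by a fixed factor or superlinearly. The multipliers at $w^j$ are given by (21). They satisfy (6) and (7) after $\gamma$ is enlarged, since the left side of (7) is a fixed multiple of $\mu_j$.

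We first apply Theorem 1 to the constraint violation.

**Lemma 2.** *Suppose that $\{w^j\}$ is bounded. Then:*

*(1) $B(w^j;\theta_j)\le C\ln(1/\theta_j)$ for all large $j$;*

*(2) $\|h(w^j)\|$ converges, and every limit point of $\{w^j\}$ is a strong stationary point of (3).*

*Proof.* By (21), at $w=w^j$ and $\mu=\mu_j$ we have

$$\nabla P(w)-\mu\,(0,u,\alpha-\xi\circ b,\beta-\xi\circ a)=\mu\big(\nabla\phi(w;\mu)-\nabla f(w)\big)=O(\theta_j).$$

Hence, for some $\gamma'$ independent of $j$, the point $w^j$ with the scaled multipliers $\mu_j(u,\alpha,\beta,\xi)$ is a $\gamma'$-KKT point of the relaxation of (3). All limit points lie in $W_0$, where (3) satisfies MPEC-LICQ. By compactness, Proposition 1 and Lemma 1 apply to (3) at all $w^j$ with large $j$, with uniform constants.

(1) By Proposition 1 and (6), the scaled multipliers are $O(\theta_j^{-1/2})$. Each of $z_i,a_i,b_i,\sigma_i$ equals $\mu_j^2$ divided by a scaled multiplier. Each is therefore at least $\theta_j^{5/2}/C$, which gives the bound on $B$.

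(2) Let $\hat w$ be the uncorrected point obtained from $w^j$ in Step 4. Then $\phi(w^{j+1};\mu_{j+1})\le\phi(\hat w;\mu_{j+1})$. Since $\mu\phi=P+\mu f+\mu^2B$, part (1) and (22) give

$$P(w^{j+1})\le P(\hat w)+C\theta_j.$$

Problem (3) has no equality constraints, so Lemma 1 applies to it with $w'=\hat w$. Thus

$$P(w^{j+1})\le P(w^j)+\mu_j\Xi_j(\theta_j-\theta_{j+1})+C\theta_j.$$

This is (14) for problem (3). By Theorem 1, $P(w^j)$ converges and $\mu_j\Xi_j$ is bounded. Proposition 1 completes the proof. ∎

**Lemma 3.** *Suppose that $\{w^j\}$ is bounded, and let $w^*$ be a feasible point satisfying MPEC-LICQ. There are a neighborhood $U$ of $w^*$ and constants $\gamma',C$ such that the following holds for all large $i$ with $w^i\in U$. The point $w^i$ is a $\gamma'$-KKT point of NLP($\theta_i$), and for every $k>i$ with $i\in I_{k-1}$,*

$$f(w^k)\le f(w^i)+\Xi_i(\theta_i-\theta_k)+C\theta_i\ln(1/\theta_i). \tag{24}$$

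*Proof.* Proposition 1 uses only (6) and (7), so it bounds $v^i$. Since $h(w^i)=\mu_iv^i$, condition (8) holds with a suitable $\gamma'$.

By Lemma 1, Algorithm 1 applied to $w^i$ with $\theta'=\theta_k$ returns a point $w'$ that satisfies (19) and $\|h(w')\|\le\theta_k$. This point is a candidate for $\bar w^k$. By the lower bound on $B$, (23) and (22),

$$f(w^k)-C\mu_k\le\phi(w^k;\mu_k)\le\phi(w';\mu_k)\le f(w')+\frac{\theta_k^2}{2\mu_k}+\mu_k\big(B(w^i;\theta_i)+C\big).$$

Now use (19), Lemma 2 (1) and $\theta_k\le\theta_i$. ∎

The main results follow.

**Theorem 2.** *Suppose that Assumption 1 holds and that the sequence $\{w^j\}$ generated by Algorithm 2 is bounded. Then exactly one of the following assertions is true.*

*(A) Every limit point is feasible, satisfies MPEC-LICQ, and is a strong stationary point, hence a B-stationary point, of (1). The multipliers (21) are bounded, and for some $f^*$*

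$$|f(w^j)-f^*|+\|h(w^j)\|=O(\mu_j).$$

*(B) Every limit point is feasible, and at least one is a singular stationary point.*

*(C) Every limit point is an infeasible stationary point.*

*Proof.* The assertions exclude each other. By Lemma 2, $\|h(w^j)\|$ has a limit, and (C) holds if this limit is positive. Suppose that the limit is zero and that (B) fails. Then all limit points are feasible and satisfy MPEC-LICQ.

Cover the compact set of limit points by finitely many neighborhoods from Lemma 3. For all large $j$, the point $w^j$ is then a $\gamma'$-KKT point with a common $\gamma'$. Since $j\in I_j$, inequality (24) gives (14) with $\varepsilon_j=C\theta_j\ln(1/\theta_j)$. By Theorem 1, $\{\Xi_j\}$ is bounded and $f(w^j)-f^*=O(\theta_j)$. Proposition 1 and (8) give the rest of (A). ∎

In case (B), Theorem 2 says nothing about the other limit points. Keeping the earlier iterates closes this gap.

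**Theorem 3.** *Under the assumptions of Theorem 2, let $I_j=\{0,\dots,j\}$ for all $j$. Then every limit point of $\{w^j\}$ is a strong stationary point, a singular stationary point or an infeasible stationary point.*

*Proof.* By Lemma 2, it suffices to consider a feasible limit point $w^*$ that satisfies MPEC-LICQ. Let $w^j\to w^*$ along an infinite index set $\mathcal K$. By Proposition 1, it is enough to show that $\Xi_j$ is bounded on $\mathcal K$.

Suppose that it is not. By Lemma 3 and Proposition 2, we may shrink $\mathcal K$ so that (11) holds on it with one triple $(\bar f,K,\nu)$. Necessarily $\bar f=f(w^*)$. For large $i\in\mathcal K$ and all $k>i$, (24) and (11) give

$$f(w^k)\le f(w^i)+\theta_i\Xi_i+C\theta_i\ln(1/\theta_i)\le f(w^*)-\tfrac12(1-\nu)K\theta_i^\nu.$$

Fix such an $i$ and let $k\to\infty$ in $\mathcal K$. We obtain $f(w^*)<f(w^*)$, a contradiction. ∎

## 6. Examples

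Each example below changes one ingredient of Theorems 2 and 3. There is a single pair $(a,b)$ and no equality constraint, so MPEC-LICQ holds everywhere. In each case we exhibit an admissible sequence, with $\bar w^0=w^0$, that converges to the origin. There, increasing $b$ is a feasible descent direction.

### 6.1. The warm start

**Example 1.** Let $f=\frac12[(a-1)^2+(b-1)^2]$, a standard example that appears in rescaled form in [18]. For $\theta<1$, the point $(\sqrt\theta,\sqrt\theta)$ is a KKT point of NLP($\theta$), with

$$f=1-2\sqrt\theta+\theta,\qquad\Xi=\theta^{-1/2}-1.$$

Its type in (11) is $(1,2,\frac12)$. For $\theta'=\kappa\theta$, the one-sided warm start has the value $1-(1+\kappa)\sqrt\theta+O(\theta)$. For small $\theta$ this lies below the value $1-2\sqrt{\kappa\theta}+O(\theta)$ of the next point of the family.

Now suppose that the warm start multiplies both members by $\sqrt{\theta'/\theta}$. Let $w^j$ minimize $\phi(\cdot\,;\mu_j)$ on the diagonal $a=b$. By symmetry the gradient vanishes at $w^j$. All warm starts lie on the diagonal, so (23) holds. The sequence converges to the origin.

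### 6.2. The tolerance, tameness and the coupling of the parameters

**Example 2.** Let $f=-b$. In the coordinates $a$ and $t=ab/\theta$,

$$\phi=\mu\big[-\tau t/a-\ln(t(1-t))\big].$$

Let $t(a)\in(0,1)$ minimize the bracket, and let $Q(a)$ be its minimum value. The function $Q$ is increasing. Take any sequence $a^j\downarrow0$ with $(a^j)^2\ge\theta_j$, and put $b^j=\theta_jt(a^j)/a^j$.

The member $a^j$ is long, so the warm start preserves $a$ and $t$. For $i<j$, the warm start from $w^i$ has the merit value $\mu_jQ(a^i)\ge\mu_jQ(a^j)=\phi(w^j;\mu_j)$. Thus the descent condition in (23) holds. In the coordinates $(a,b)$,

$$\nabla\phi(w^j;\mu_j)=(\zeta_j,0),\qquad\zeta_j=\theta_jt(a^j)/(a^j)^2.$$

Let $\theta_0<1$ and $a^j=\theta_j^\epsilon$ with $0<\epsilon<\frac12$. Then $\zeta_j\le\theta_j^{1-2\epsilon}$. So the tolerance $\gamma\theta$ in (23) cannot be replaced by $\theta^\rho$ for any $\rho<1$, even for linear data.

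**Example 3.** In the construction of Example 2, take $a^j=1/(j+1)$ and $\theta_j=\theta_0\kappa^j$, with $\theta_0$ so small that $(a^j)^2\ge\theta_j$ for all $j$. Let $\varrho$ be a $C^\infty$ function supported in $[-1,1]$ with $\varrho(0)=1$. Define

$$\psi(a)=-\sum_{j\ge0}\zeta_j\,(a-a^j)\,\varrho\big(5(j+1)^2(a-a^j)\big).$$

The summands have disjoint supports and $\zeta_j$ decays exponentially, so $\psi$ is $C^\infty$. Moreover, $\psi(a^j)=0$ and $\psi'(a^j)=-\zeta_j$. For $f=\psi(a)-b$, the points $w^j$ therefore satisfy (23) with a zero gradient. Tameness cannot be replaced by $C^\infty$ smoothness.

**Example 4.** Replace $\theta=\tau\mu$ by $\mu=\theta^\rho$ with $0<\rho<1$. Choose an integer $k\ge2$ with $1+2/k<1/\rho$, and let

$$f=z(1-a)+\frac{a^{k+1}}{k+1}-b.$$

For $0<a\le\frac12$, let $\Phi(a)$ be the minimum of $\phi$ over $z>0$ and $t=ab/\theta\in(0,1)$. With the minimizing $t$,

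$$\Phi'(a)=a^k-\frac{\mu}{1-a}+\frac{\theta t}{a^2}.$$

Since $\theta=o(\mu^{1+2/k})$, this derivative is negative at $a=\frac12\mu^{1/k}$ for small $\theta$. It is positive for $(2\mu)^{1/k}\le a\le\frac12$.

For small $\theta_0$, the minimizer $a^j$ of $\Phi$ on $[\frac12\mu_j^{1/k},\frac12]$ is therefore interior and tends to zero. It defines a local minimizer $w^j$ of $\phi$ in which $a^j$ is long. The intervals grow with $j$ and the warm start preserves $a$, so (23) holds. Again $w^j\to0$. Thus the coupling $\theta=\tau\mu$ of [18] cannot be replaced by $\mu=\theta^\rho$ with $0<\rho<1$, even for polynomial data.

### 6.3. Singular points

Alternative (B) of Theorem 2 cannot be removed by any method. For the problem $\min\{-a:\ a=b,\ a,b\ge0,\ ab=0\}$, the origin is the only feasible point. It is not strong stationary, since that would require both $v\ge1$ and $v\le0$.

Our results make no further claim at singular points. They also give no bound on the number of inner iterations, and the method has not been tested numerically.
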